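# A Short Proof of the Clarke–Barron Expansion of the Entropy Risk

Claude

*Autonomous unpublished manuscript*

(Abbreviated Title: A Short Proof for Entropy Risk)

**Abstract**

Clarke and Barron expanded the mutual information $I(\Theta;X^n)$ between a parameter and a conditionally i.i.d. sample up to an error $o(1)$. We give a short, self-contained proof. The upper bound assumes differentiability in quadratic mean and integrable local bounds on the relative entropy and the prior. Its exact constant comes from Jensen's inequality with a normal weight centered at the truncated score, so that tests, identifiability and the Bernstein–von Mises theorem are not needed. The lower bound assumes a squared error Bayes risk of order $1/n$ and convergence of the scaled posterior covariance. The last assumption can be dropped when the conditions for the upper bound hold. We take the local bound on the relative entropy in the form used in the original proof, and show by example that its literal wording is insufficient.

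*Key words and phrases.* Bayes risk, relative entropy, Fisher information, mutual information, Bayesian central limit theorem.

## 1. Introduction.

Let $\{p_\theta:\theta\in\Omega\}$, $\Omega\subset\mathbf R^d$, be a family of densities with respect to a measure $\lambda$, and let $\Theta$ have prior density $w$. Given $\Theta=\theta$, the observations $X^n=(X_1,\dots,X_n)$ are independent with density $p_\theta$. Write $p_\theta^n$ for their joint density, $m_n=\int p^n_\theta\, w(\theta)\,d\theta$ for the mixture, and $D$ for relative entropy. The Bayes risk under entropy loss is the mutual information

$$I(\Theta;X^n)=\int D(p_\theta^n\,\|\,m_n)\,w(\theta)\,d\theta. \tag{1.1}$$

The main theorem of Clarke and Barron (1990b), cited below as CB, is their Theorem 2.1. Under conditions recalled in Section 2, it gives lower and upper bounds which together yield

$$I(\Theta;X^n)=\frac d2\log\frac n{2\pi e}+\frac12\int w(\theta)\log\det I(\theta)\,d\theta+H(w)+o(1). \tag{1.2}$$

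Here $I(\theta)$ is the Fisher information and $H(w)=-\int w\log w$. Our purpose is to simplify the proof of that theorem.

Most of the work in CB goes into the constant in the upper bound. They find the limit in probability of the normalized ratio $m_n/p_\theta^n$ by proving a Bernstein–von Mises theorem, which draws on Le Cam's exponentially consistent tests and on local asymptotic normality. A separate argument for uniform integrability then leads to expectations.

An upper bound on the risk, however, needs only a lower bound on $m_n$, and for this distant parameter values can be discarded. We keep a ball centered at the truncated score and apply Jensen's inequality on it. The resulting bound is linear in the remainder of the log likelihood, so its expectation can be taken at once. The remainder is controlled by a calculation with a single observation. The limit theorems used for (1.2) are the lemmas of Fatou and Scheffé, the law of large numbers and the ordinary central limit theorem.

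We turn to earlier work. Ibragimov and Hasminskii (1973) obtained (1.2) in one dimension from asymptotic normality, and Efroimovich (1979) treated dependent observations. Clarke and Barron (1990a, 1994) used Laplace integration and posterior consistency, under stronger smoothness conditions. Aras, Lee, Pananjady and Courtade (2019) derive an upper bound of Efroimovich quickly from the logarithmic Sobolev inequality. That bound requires a prior of finite Fisher information, and it averages $I(\theta)$ inside the logarithm, so it does not directly give (1.2).

The argument closest to ours is that for Theorem 2.3 of Clarke and Barron (1990a), extended by Lattimore and Hutter (2014). It applies Jensen's inequality with a truncated normal weight centered at $\theta$, and gives a constant that is too large by $d/2$. We recover this amount by letting the center depend on the data, as trial densities do in variational Bayes methods.

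Several other ingredients are borrowed. The maximum entropy argument for the lower bound is that of CB. So is the plan of dominating the integrand of (1.1) by a bound which they attribute to Barron (1987). Lemma 3.2 is a version of their (3.13). We prove it directly by Le Cam's square root expansion, see van der Vaart (1998, Theorem 7.2), splitting off a nonnegative term as CB do.

Section 2 states the results, and Section 3 contains the whole proof of the main theorem. The remaining sections are supplements. Section 4 deduces the Bayesian central limit theorem of CB, Section 5 removes the covariance hypothesis from (1.2), and Section 6 examines the wording of the local bound.

## 2. Conditions and Main Results.

We write $E_\theta$ for expectation given $\Theta=\theta$, and $E$ for expectation under the joint law. As in CB, the prior is zero outside $\Omega$ and continuous almost everywhere, and $\Omega_w$ is the set where it is positive and continuous. Densities and scores are taken to be jointly measurable. Put $D(\theta\|t)=D(p_\theta\|p_t)$ and $|h|_A^2=h^TAh$. The posterior density is $w_n$, and

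$$V_n=n\,\mathrm{COV}(\Theta\mid X^n).$$

The normal density with the same mean and covariance as $w_n$ is $\phi_n$.

The upper bound uses three conditions.

**Condition 1:** *At each $\theta\in\Omega_w$ there is a score $S_\theta\in L_2(P_\theta)$ such that*

$$\int\Big(\sqrt{p_{\theta+h}}-\sqrt{p_\theta}-\tfrac12h^TS_\theta\sqrt{p_\theta}\Big)^2d\lambda=o(|h|^2),$$

*and $I(\theta)=E_\theta S_\theta S_\theta^T$ is positive definite.*

**Condition 2:** *At each $\theta\in\Omega_w$, $\;D(\theta\|\theta+h)=\frac12|h|^2_{I(\theta)}+o(|h|^2)$.*

**Condition 3:** *For some $\varepsilon>0$, each $\theta\in\Omega_w$ lies in the closure of an ellipsoid*

$$B_\theta=\{t:|t-\theta''|^2_{I_\varepsilon(\theta)}<\varepsilon\}\subset\Omega_w,$$

*where the center $\theta''$ and the positive definite matrix $I_\varepsilon(\theta)$ depend on $\theta$, and*

$$D(\theta\|t)\le\tfrac12|t-\theta|^2_{I_\varepsilon(\theta)}\qquad\text{for }t\in B_\theta. \tag{2.1}$$

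*With $\underline w(\theta)=\inf_{B_\theta}w$, the positive parts of $\log\det I_\varepsilon$ and $\log(1/\underline w)$ are integrable under the prior.*

These correspond to Condition 2, expression (2.1) and expressions (2.8)–(2.11) of CB. Their soundness condition, a form of identifiability, is not assumed.

**Proposition 2.1:** *Under Conditions 1 and 2, for each $\theta\in\Omega_w$,*

$$\limsup_{n\to\infty}\Big[D(p_\theta^n\|m_n)-\frac d2\log\frac n{2\pi e}\Big]\le\log\frac{\sqrt{\det I(\theta)}}{w(\theta)}. \tag{2.2}$$

**Theorem 2.1 (Clarke and Barron):** a) *Let $I(\theta)$ be positive definite on $\Omega_w$. Suppose that the squared error Bayes risk is $O(1/n)$, that is,*

$$\limsup_{n\to\infty}E\,\mathrm{tr}\,V_n<\infty, \tag{2.3}$$

*and that*

$$V_n\to I(\theta)^{-1}\quad\text{in }P_\theta\text{ probability, for each }\theta\in\Omega_w. \tag{2.4}$$

*Then, whenever the right side is defined,*

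$$\liminf_{n\to\infty}\Big[I(\Theta;X^n)-\frac d2\log\frac n{2\pi e}\Big]\ge\frac12E\log\det I(\Theta)+H(w). \tag{2.5}$$

*Also, the minimax risk $R_n=\inf_{q_n}\sup_\theta D(p^n_\theta\|q_n)$ satisfies*

$$\liminf_{n\to\infty}\Big[R_n-\frac d2\log\frac n{2\pi e}\Big]\ge\log\int_{\Omega_w}\sqrt{\det I(\theta)}\,d\theta. \tag{2.6}$$

b) *Under Conditions 1, 2 and 3,*

$$\limsup_{n\to\infty}\Big[I(\Theta;X^n)-\frac d2\log\frac n{2\pi e}\Big]\le\frac12E\log\det I(\Theta)+H(w). \tag{2.7}$$

Apart from misprints, this statement corrects the wording of CB in two places. In both, the literal wording is false.

First, CB state the inequality (2.1) on the set $\{t\in\Omega_w:D(\theta\|t)\le2\varepsilon\}$, but apply it on $B_\theta$ in their (3.19). We assume the form that they apply. Section 6 shows that the stated form implies this one when $D(\theta\|\cdot)$ is continuous, and that in general the stated form does not imply (2.7).

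Second, CB write the integral in (2.6) over $\Omega$, which is the same thing when $w>0$ almost everywhere on $\Omega$. In general the restriction to $\Omega_w$ is needed. Adjoining copies of the family with no prior mass changes neither $R_n$ nor the hypotheses, while it multiplies the integral over $\Omega$.

The Bayesian central limit theorem of CB, their (2.13), is a consequence.

**Theorem 2.2 (Clarke and Barron):** *If the hypotheses of both parts of Theorem 2.1 hold and $H(w)$ is finite, then $E\,D(w_n\|\phi_n)\to0$.*

To check (2.4) in examples, and in the converse part of their Theorem 2.2, CB rely on a Bernstein–von Mises theorem with moments. We do not reprove that theorem or that converse. The next result shows that (1.2) can be had without checking (2.4).

**Theorem 2.3:** *Assume Conditions 1, 2, 3 and (2.3), and let $H(w)$ and $E\log\det I(\Theta)$ be finite. Then (1.2) holds.*

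For example, take the *Poisson*$(\theta)$ family with $w(\theta)=e^{-\theta}$ on $(0,\infty)$. Conditions 1 and 2 hold with $I(\theta)=1/\theta$. For $t\ge\theta$ we have $D(\theta\|t)\le(t-\theta)^2/(2\theta)$, so Condition 3 holds with $\varepsilon=1$, $I_\varepsilon=I$ and $B_\theta=(\theta,\theta+2\sqrt\theta)$. The sample mean has Bayes risk $1/n$, which gives (2.3). Hence, with $\gamma$ denoting Euler's constant,

$$I(\Theta;X^n)=\frac12\log\frac n{2\pi e}+\frac\gamma2+1+o(1).$$

## 3. Bounds on $I(\Theta;X^n)$.

The lower bound comes first. It uses the following form of Fatou's lemma.

**Lemma 3.1:** *Let $A_n$ and $A$ be random positive definite matrices, with $A_n\to A$ in probability and $E\,\mathrm{tr}\,A_n\le C$ for large $n$. Then*

$$\limsup_{n\to\infty} E\log\det A_n\le E\log\det A<\infty.$$

**Proof:** For $\delta>0$, the continuous function $\delta\,\mathrm{tr}\,A-\log\det A$ is bounded below, as one sees from the eigenvalues. Fatou's lemma gives $E\,\mathrm{tr}\,A\le C$, whence $E\log\det A<\infty$. It also gives

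$$\delta C-\limsup E\log\det A_n\ge\liminf E[\delta\,\mathrm{tr}\,A_n-\log\det A_n]\ge-E\log\det A.$$

Let $\delta\to0$. □

**Proof of Theorem 2.1, lower bound (2.5):** We may assume $H(w)>-\infty$. For large $n$ the matrix $V_n$ is almost surely finite, and it is positive definite because the posterior has a density. Evaluate

$$\log\frac{w_n}w=\log\frac1w+\log\phi_n+\log\frac{w_n}{\phi_n}$$

at $\Theta$ and take expectations. Since $w_n$ and $\phi_n$ share their first two moments,

$$I(\Theta;X^n)-\frac d2\log\frac n{2\pi e}=H(w)-\frac12E\log\det V_n+E\,D(w_n\|\phi_n). \tag{3.1}$$

By (2.3), none of the three summands on the right is $-\infty$. The last is nonnegative, and Lemma 3.1 applies with $A_n=V_n$ and $A=I(\Theta)^{-1}$. □

For the upper bound, fix $\theta\in\Omega_w$ and put

$$\theta_n(u)=\theta+(nI(\theta))^{-1/2}u,\qquad Z_n=(nI(\theta))^{-1/2}\sum_{i=1}^nS_\theta(X_i).$$

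Define the remainder $r_n(u)$ by

$$\log\frac{p^n_{\theta_n(u)}(X^n)}{p^n_\theta(X^n)}=u^TZ_n-\frac12|u|^2+r_n(u). \tag{3.2}$$

**Lemma 3.2:** *Under Conditions 1 and 2, $E_\theta S_\theta=0$ and, for every $K$,*

$$\sup_{|u|\le K}E_\theta|r_n(u)|\to0.$$

**Proof:** By compactness it suffices to consider a convergent sequence $u_n\to u$. With $t=\theta_n(u_n)$, define the functions of one observation

$$\xi_n=\sqrt{p_t/p_\theta}-1,\qquad\rho_n=2\xi_n-2\log(1+\xi_n)\ge0,\qquad y=\tfrac12u^TI(\theta)^{-1/2}S_\theta.$$

Thus $\log(p_t/p_\theta)=2\xi_n-\rho_n$ and $E_\theta y^2=|u|^2/4$. Condition 1 gives $\sqrt n\,\xi_n\to y$ in $L_2(P_\theta)$, and

$$2nE_\theta\xi_n=-n\int(\sqrt{p_t}-\sqrt{p_\theta})^2d\lambda\to-|u|^2/4.$$

In particular $E_\theta y=0$ for every $u$, so $E_\theta S_\theta=0$. The variance of $2\sum\xi_n(X_i)-u^TZ_n$ is at most $4E_\theta(\sqrt n\,\xi_n-y)^2\to0$. Therefore

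$$2\sum\xi_n(X_i)-u^TZ_n\to-|u|^2/4\quad\text{in }L_1. \tag{3.3}$$

Next, $n\rho_n\to y^2$ in probability, because $2x-2\log(1+x)\sim x^2$ at zero. By Condition 2,

$$E_\theta\,n\rho_n=nD(\theta\|t)+2nE_\theta\xi_n\to|u|^2/4=E_\theta y^2.$$

Scheffé's lemma now gives $n\rho_n\to y^2$ in $L_1$. So $\sum\rho_n(X_i)-n^{-1}\sum y^2(X_i)\to0$ in $L_1$, and by the law of large numbers $\sum\rho_n(X_i)\to|u|^2/4$ in $L_1$. Subtract this from (3.3), and note that $E_\theta|(u_n-u)^TZ_n|\le|u_n-u|$. □

**Proof of Proposition 2.1:** Fix $K>0$ and let

$$T_n=Z_n\mathbf 1_{\{|Z_n|\le K\}},\qquad c_K=\int_{|v|\le K}e^{-|v|^2/2}dv,\qquad a_n=\inf_{|u|\le2K}w(\theta_n(u)).$$

By continuity, $a_n\to w(\theta)$. In the integral defining $m_n$, keep only the points $\theta_n(T_n+v)$ with $|v|\le K$. Since $T_n^TZ_n=|T_n|^2$, expression (3.2) gives

$$\frac{m_n(X^n)}{p_\theta^n(X^n)}\ge\frac{a_n\,e^{|T_n|^2/2}}{\sqrt{\det nI(\theta)}}\int_{|v|\le K}e^{-|v|^2/2}\exp\{v^T(Z_n-T_n)+r_n(T_n+v)\}\,dv.$$

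Apply Jensen's inequality with the density $e^{-|v|^2/2}/c_K$ on the ball. The linear term averages to zero by symmetry, and the density is at most $1/c_K$. Hence

$$\log\frac{p_\theta^n(X^n)}{m_n(X^n)}\le\log\frac{\sqrt{\det nI(\theta)}}{a_nc_K}-\frac12|T_n|^2+\frac1{c_K}\int_{|u|\le2K}|r_n(u)|\,du. \tag{3.4}$$

Take expectations. The last term contributes $o(1)$ by Lemma 3.2. By the central limit theorem, $E_\theta|T_n|^2\to E|Z|^2\mathbf 1_{\{|Z|\le K\}}$, where $Z$ is standard normal in $\mathbf R^d$. As $K\to\infty$, this limit tends to $d$ and $c_K$ tends to $(2\pi)^{d/2}$. This proves (2.2). □

**Proof of Theorem 2.1, upper bound (2.7):** Shrink $B_\theta$ toward $\theta$, to obtain $F=\theta+n^{-1/2}(B_\theta-\theta)$. By convexity $F\subset B_\theta$. On $F$ we therefore have $w\ge\underline w(\theta)$ and, by (2.1), $nD(\theta\|t)\le2\varepsilon$. Keep only $F$ in the integral defining $m_n$, and apply Jensen's inequality with the uniform density on $F$. This gives

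$$D(p_\theta^n\|m_n)\le2\varepsilon-\log[\underline w(\theta)\mathrm{Vol}(F)]=\frac d2\log n+\log\frac{\sqrt{\det I_\varepsilon(\theta)}}{\underline w(\theta)}+c, \tag{3.5}$$

where $c$ depends only on $d$ and $\varepsilon$. By Condition 3, the bracket in (2.2) thus has an integrable upper bound that does not depend on $n$. Fatou's lemma lets us integrate (2.2) against $w$.

The resulting integral splits into the two terms of (2.7), because both have integrable positive parts. Indeed, $w(\theta)\ge\underline w(\theta)$ by continuity. Also $I(\theta)\le I_\varepsilon(\theta)$, by comparing Condition 2 with (2.1) along the lines through $\theta$ that meet $B_\theta$, whose directions are dense. □

This establishes (1.2). It remains to prove the minimax bound. For Jeffreys' prior, $w\propto\sqrt{\det I}$, it is immediate from (2.5) and $R_n\ge I(\Theta;X^n)$, which is the deduction in CB. For any other $w$ we reweight the prior.

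**Proof of Theorem 2.1, minimax bound (2.6):** Let $f$ be a simple function with $0\le f\le\sqrt{\det I}/w$, vanishing outside a subset of $\Omega_w$ on which $|\log w|$ is bounded. Suppose $c=\int fw>0$, and consider the prior $v=fw/c$, which has finite entropy. Let $J=f(\Theta)$, with $k$ possible values, and let $\alpha_n$ be the $w_n$-probability of the value that $J$ takes.

By (2.3), $\Theta$ is almost surely a function of $X_1,X_2,\dots$. Martingale convergence then gives $\alpha_n\to1$ and $H_v(J\mid X^n)\to0$, where the subscript indicates the prior.

The law of $\Theta$ given $(X^n,J)$ is the same under $v$ as under $w$. It is $w_n$ conditioned on a set of probability $\alpha_n$, so

$$n\,\mathrm{COV}(\Theta\mid X^n,J)\le V_n/\alpha_n.$$

Now $E\,\mathrm{tr}(V_n/\alpha_n)\le kE\,\mathrm{tr}\,V_n$, and $v/w$ is bounded. Hence Lemma 3.1 applies under $v$ with $A_n=V_n/\alpha_n$ and $A=I(\Theta)^{-1}$. Also

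$$R_n\ge I_v(\Theta;X^n)=I_v(\Theta;X^n,J)-H_v(J\mid X^n).$$

Using (3.1) with prior $v$ and data $(X^n,J)$, we get

$$\liminf_{n\to\infty}\Big[R_n-\frac d2\log\frac n{2\pi e}\Big]\ge\int v\log\frac{\sqrt{\det I}}v\ge\log c.$$

The supremum of $c$ over such $f$ is $\int_{\Omega_w}\sqrt{\det I}$. □

## 4. Normality of the posterior in relative entropy.

The lower bound discarded the last term of (3.1). The upper bound forces that term to vanish in the limit.

**Proof of Theorem 2.2:** By Lemma 3.1 and $I\le I_\varepsilon$, the number $\ell=E\log\det I(\Theta)$ is finite. By (3.5) the left side of (3.1) is finite, and hence so is each summand on the right. Thus

$$E\,D(w_n\|\phi_n)=\Big[I(\Theta;X^n)-\frac d2\log\frac n{2\pi e}-H(w)\Big]+\frac12E\log\det V_n.$$

By (2.7) and Lemma 3.1, the limit superior of this nonnegative quantity is at most $\ell/2-\ell/2=0$. □

## 5. The expansion without the covariance hypothesis.

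Here (2.3) alone localizes the posterior, through one more use of Jensen's inequality.

**Proof of Theorem 2.3:** Only the lower bound is needed. Let $E\,\mathrm{tr}\,V_n\le C$ for large $n$, fix $\delta>0$, and put

$$L_n(h)=\frac{w_n(\Theta+h/\sqrt n)}{w_n(\Theta)},\qquad U_n=\int L_n(h)e^{-\delta|h|^2}dh=\frac{n^{d/2}}{w_n(\Theta)}\int w_n(t)e^{-\delta n|t-\Theta|^2}dt.$$

Apply Jensen's inequality to the last integral. Since $E\int n|t-\Theta|^2w_n(t)\,dt=2E\,\mathrm{tr}\,V_n$, we obtain

$$I(\Theta;X^n)-H(w)=E\log w_n(\Theta)\ge\frac d2\log n-E\log U_n-2\delta C. \tag{5.1}$$

Let $G_n(h)=\exp(u^TZ_n-|u|^2/2)$, where $u=I(\Theta)^{1/2}h$ and $Z_n$ is computed at $\theta=\Theta$. We compare $L_n$ with $G_n$ by the usual contiguity argument. Fix $h$. Given $\Theta$, Lemma 3.2 and the continuity of $w$ show that $L_n/G_n\to1$ in probability. So $\min(L_n,G_n)$ converges in conditional law to $\exp(u^TZ-|u|^2/2)$, which has mean one. Since $EL_n\le1$, Fatou's lemma gives

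$$E(L_n-G_n)^+\le1-E\min(L_n,G_n)\to0.$$

By dominated convergence, $e_n=\int(L_n-G_n)^+e^{-\delta|h|^2}dh$ satisfies $Ee_n\to0$.

Now $U_n\le\int G_n\,dh+e_n$, and $\int G_n\,dh=(2\pi)^{d/2}e^{|Z_n|^2/2}/\sqrt{\det I(\Theta)}$. Therefore

$$\log U_n\le\frac d2\log2\pi+\frac12|Z_n|^2-\frac12\log\det I(\Theta)+\log\Big(1+e_n\sqrt{\det I(\Theta)}\Big).$$

The last term tends to zero in probability and is at most $e_n+\log(1+\sqrt{\det I(\Theta)})$, so its mean tends to zero. As $E|Z_n|^2=d$,

$$\limsup_{n\to\infty} E\log U_n\le\frac d2\log2\pi e-\frac12E\log\det I(\Theta).$$

Insert this in (5.1) and let $\delta\to0$. □

## 6. The local bound on the relative entropy.

In place of (2.1), the statement in CB reads

$$D(\theta\|t)\le\tfrac12|t-\theta|^2_{I_\varepsilon(\theta)}\qquad\text{whenever }t\in\Omega_w\text{ and }D(\theta\|t)\le2\varepsilon. \tag{6.1}$$

Their (2.11) also takes the infimum of $w$ over the ellipsoid defined by $I(\theta)$ rather than $I_\varepsilon(\theta)$. That ellipsoid contains $B_\theta$, so their condition on the prior implies ours.

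**Proposition 6.1:** a) *If $D(\theta\|\cdot):\Omega_w\to[0,\infty]$ is continuous, then (6.1) implies (2.1).*

b) *There are a family and a prior which satisfy all the hypotheses for the upper bound as worded in CB, for which the right side of (2.7) is finite but $I(\Theta;X^n)=\infty$ for every $n\geq1$.*

**Proof:** a) Let $t\in B_\theta$. If $D(\theta\|t)>2\varepsilon$, some $t'$ between $\theta$ and $t$ has $D(\theta\|t')=2\varepsilon$. But $t'\in B_\theta$, so $\frac12|t'-\theta|^2_{I_\varepsilon(\theta)}<2\varepsilon$, contrary to (6.1). Hence (6.1) applies at $t$.

b) Below, $C$ denotes various absolute constants. For $0\le s\le1$, let $Q_s$ have density proportional to $x^{-a}e^{-bx}$ on $[1,\infty)$, where $a=2+6s$ and $b=(s-\frac12)_+^2$. Consider the convex sets $\{a\ge2,b=0\}$ and $\{a\ge4,b\ge0\}$. On each, dominated convergence shows that the log normalizer is $C^2$ and the root density is $C^1$ in $L_2$. So $Q_s$ has the expansions in Conditions 1 and 2, and

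$$D(Q_s\|Q_{s'})\le C(s-s')^2\quad\text{if }s,s'\in[0,\tfrac12]\text{ or }s,s'\in[\tfrac13,1]. \tag{6.2}$$

However, $Q_0$ has infinite mean, so $D(Q_0\|Q_s)=\infty$ for $s>\frac12$.

Given $N\ge2$, call the intervals $[j/N,\,j/N+N^{-2}]$, $1\le j<N$, zones. Choose smooth functions $s$ and $f$ on $(0,1)$, with derivatives bounded by $CN^2$, as follows. The function $s$ takes values in $[0,1]$, vanishes outside the zones, and equals one on their middle thirds. The function $f$ is nondecreasing, rises by 3 across each middle third, and is constant on the remaining intervals. Put $g(\theta)=\log(\theta/(1-\theta))$ and

$$P_\theta=\mathit{Normal}(f(\theta),1)\times \mathit{Normal}(g(\theta),1)\times\big[(1-N^{-4})\delta_0+N^{-4}Q_{s(\theta)}\big].$$

Conditions 1 and 2 hold, with $I\ge g'^2$. The family is also sound, meaning that $P_t\to P_\theta$ weakly if and only if $t\to\theta$. We have

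$$D(\theta\|t)=\tfrac12(f(t)-f(\theta))^2+\tfrac12(g(t)-g(\theta))^2+N^{-4}D(Q_{s(\theta)}\|Q_{s(t)}).$$

Take $\varepsilon=1$ and suppose $D(\theta\|t)\le2$. Then $|g(t)-g(\theta)|\le2$. Since $g'=2+2\cosh g$, it follows that $|g(t)-g(\theta)|\le e^2g'(\theta)|t-\theta|$.

If $\theta$ is outside the zones, finiteness of $D(\theta\|t)$ forces $s(t)\le\frac12$. Then $f(t)-f(\theta)$ is a multiple of 3 of size at most 2, so it is zero. By (6.2), inequality (6.1) holds with $I_\varepsilon(\theta)=Cg'(\theta)^2$.

If $\theta$ is in a zone, then either $|s(t)-s(\theta)|\le\frac16$ and (6.2) applies, or $|t-\theta|\ge1/(CN^2)$. In both cases (6.1) holds with $I_\varepsilon(\theta)=CN^4g'(\theta)^2$.

The zones have total length less than $1/N$, so $\int_0^1|\log I_\varepsilon|\le C$ uniformly in $N$. With $\theta''=\theta$, the intervals defined by $I_\varepsilon$ and by $I$ have radius at most $\theta(1-\theta)$, and so lie in $(0,1)$.

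Under the uniform prior, $f(\Theta)$ falls in any given unit interval with probability at most $C/N$. The first coordinate of $X_1$ then has marginal density at most $C/N$, while its conditional entropy is that of a standard normal. Hence $I(\Theta;X_1)\ge\log N-C$.

Finally, for $k\ge1$, place a translate of this family with $N=2^{2^k}$ on $(2k,2k+1)$. Set $w=2^{-k}$ there, and let each observation also report $k$. The hypotheses as worded in CB hold, and $H(w)$ and $E\log I(\Theta)$ are finite. Yet

$$I(\Theta;X^n)\ge I(\Theta;X_1)\ge\sum_{k\ge1}2^{-k}(2^k\log2-C)=\infty.\qquad\square$$

## REFERENCES

Aras, E., Lee, K.-Y., Pananjady, A. and Courtade, T. A. (2019). A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. *IEEE Internat. Symp. Inform. Theory* 2699-2703. arXiv:1902.08582.

Barron, A. R. (1987). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Manuscript.

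Clarke, B. S. and Barron, A. R. (1990a). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36** 453-471.

Clarke, B. S. and Barron, A. R. (1990b). Entropy risk and the Bayesian central limit theorem. Manuscript, Purdue University and the University of Illinois.

Clarke, B. S. and Barron, A. R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* **41** 37-60.

Efroimovich, S. Yu. (1979). Information contained in a sequence of observations. *Problems Inform. Transmission* **15** 178-189.

Ibragimov, I. A. and Hasminskii, R. Z. (1973). On the information in a sample about a parameter. *Second International Symposium on Information Theory* 295-309. Akadémiai Kiadó, Budapest.

Lattimore, T. and Hutter, M. (2014). Asymptotics of continuous Bayes for non-i.i.d. sources. arXiv:1411.2918.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press, Cambridge.
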